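# Robust Tensor Tracking with Missing Data and Outliers: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust adaptive CP algorithm (RACP) of Thanh, Abed-Meraim, Trung and Hafiane factorizes a stream of incomplete tensors corrupted by outliers. Its convergence theorem states that the surrogate gap and the gradient of the empirical loss tend to zero almost surely. In this paper, we give a short, self-contained proof. Both limits follow from one fact: the mean distance between the current estimate and its predecessors tends to zero. This fact comes from a weighted telescoping sum, with no use of martingales, empirical process theory or descent of the surrogate. The proof covers every tensor order and every forgetting factor. The stationarity, nondegeneracy and differentiability that the original treats informally are made explicit, and an example shows that the theorem is false without stationarity.**

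***Index Terms*—CP decomposition, streaming tensor, missing data, outlier, recursive least squares, almost sure convergence.**

## I. INTRODUCTION

The CP decomposition describes a multiway array by a few factor matrices. When the array arrives one slice at a time, the factors must be updated online, often from slices with missing or grossly corrupted entries. Thanh *et al.* proposed RACP for this task [1]. At each time, it removes the outliers from the new slice and then updates the factors by recursive least squares (RLS).

The main theorem of [1] asserts that the estimates become stationary for the empirical loss, and that this loss and its surrogate agree in the limit. Our goal is to prove the theorem by elementary means.

### A. Related Work

The analysis in [1] follows that of Mairal *et al.* for online dictionary learning [2], which was also adapted to robust PCA [3] and to subspace tracking with missing data [4]. The shortest general versions known to us are due to Mairal [5] and Razaviyayn *et al.* [6]. In [2] and [5], descent of the surrogate and an empirical process bound show that the surrogate values form a quasi-martingale. The quasi-martingale convergence theorem is then applied.

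These general results require each estimate to minimize a strongly convex surrogate. The surrogate of RACP is only convex in each factor, and RLS need not minimize it. Lyu *et al.* [7] and Lyu [8] treated multi-convex surrogates and Markovian data, through a longer analysis of algorithms with a diminishing search radius.

Several ingredients of our proof are known. Chi *et al.* [9] and Kasai [10] viewed RLS tracking as a preconditioned gradient method. Powell and Lyu bounded surrogate errors by distances between iterates in a finite-sum setting [11]. Freezing a slowly moving estimate on blocks is classical in stochastic approximation [12], as is proving a strong law along a polynomial subsequence. The quadratic potential [13], polynomial weights [14], [15], and the use of an iterate as comparison point [15] come from convex online optimization. The fact about series that ends the proof of Lemma 2 appears in [2], [16]. The closing tangency argument is also used in [1], [2], [6].

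### B. Main Contributions

First, we reduce both assertions of the theorem to the vanishing of one quantity, the mean lag of the estimates. Secondly, we bound the lag by a telescoping sum with weights $k^q$. A large exponent $q$ absorbs the nonconvexity of the loss, so no descent property is needed. We have not seen this argument elsewhere.

Finally, we clarify the hypotheses. The four numbered assumptions of [1] do not by themselves imply its theorem, as we show by a counterexample. We therefore prove the theorem under those assumptions together with precise forms of the conditions that [1] relies on in its surrounding text. No lemma of [1] is used. In particular, we prove that the estimates are bounded.

### C. Paper Organization & Notations

Section II states the problem and Section III recalls RACP. Section IV contains the proof, Section V the counterexample, and Section VI the conclusions. The Appendix treats the optional third stage of RACP. Table I lists the notation.

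TABLE I: Notational conventions.

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm |
| $\sigma_{\min}(\mathbf A)$ | minimum of $\lVert\mathbf{Av}\rVert$ over unit vectors $\mathbf v$ |
| $\mathbf D$ | the factors $\mathbf U^{(n)}\in\mathbb R^{I_n\times r}$, $1\le n\le N$, viewed as a vector in $\mathbb R^p$ |
| $\mathbf H(\mathbf D)$ | Khatri-Rao product $\mathbf U^{(N)}\odot\cdots\odot\mathbf U^{(1)}$ |
| $\mathbf K^{(n)}(\mathbf D)$ | the same product without $\mathbf U^{(n)}$ (a row of ones if $N=1$) |
| $c$, $C$, $O(\cdot)$ | positive constants and bounds that may depend on the sample path, but not on time |

## II. PROBLEM STATEMENT

At time $t$ we observe a diagonal binary mask $\mathbf P_t$ and the masked part $\mathbf P_t\mathbf x_t$ of a vectorized slice. The slice $\mathbf x_t$ is the sum of a low-rank part $\mathbf y_t$, sparse outliers and noise. The vector $\mathbf y_t$ lies in the range of $\mathbf H$ at the true dictionary. For $\rho>0$, set

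$$
\tilde\ell_k(\mathbf D,\mathbf o,\mathbf u)=\|\mathbf o\|_1+\frac\rho2\big\|\mathbf P_k(\mathbf x_k-\mathbf o-\mathbf H(\mathbf D)\mathbf u)\big\|^2,
\qquad
\ell_k(\mathbf D)=\min_{\mathbf o,\mathbf u}\tilde\ell_k(\mathbf D,\mathbf o,\mathbf u). \tag{1}
$$

Let $(\mathbf o_k,\mathbf u_k)$ be the pair computed by the algorithm at time $k$, and put $g_k=\tilde\ell_k(\cdot,\mathbf o_k,\mathbf u_k)$. With window length $L_t=t$ and forgetting factor $\lambda\in(0,1]$, the objective and its surrogate are

$$
f_t=\frac1t\sum_{k=1}^t\lambda^{t-k}\ell_k,
\qquad
\tilde f_t=\frac1t\sum_{k=1}^t\lambda^{t-k}g_k. \tag{2}
$$

We write $\nabla\ell_k(\mathbf D)$ for the gradient in $\mathbf D$ of $\tilde\ell_k$ at any minimizing pair in (1), and define $\nabla f_t$ through (2). This is the ordinary gradient wherever $f_t$ is differentiable, since it is the gradient of a smooth function touching $f_t$ from above.

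## III. THE RACP ALGORITHM

Starting from $\mathbf D_0$, Algorithm 1 of [1] performs two stages at each time $t$.

*Stage 1: Outlier rejection.* Choose $(\mathbf o_t,\mathbf u_t)$ minimizing $\tilde\ell_t(\mathbf D_{t-1},\cdot,\cdot)$. As in the analysis of [1], this convex problem is taken to be solved exactly. Thus

$$
g_t\ge\ell_t,\qquad g_t(\mathbf D_{t-1})=\ell_t(\mathbf D_{t-1}). \tag{3}
$$

*Stage 2: Factor update.* The factors are updated in turn. Let $\mathbf D_{t,n}$ be the dictionary just before factor $n$ is updated, and fix a row of that factor. Write $\mathbf d_t\in\mathbb R^r$ for this row, $\hat{\mathbf x}_t$ for the matching row of the mode-$n$ unfolding of $\mathbf x_t-\mathbf o_t$, and $\boldsymbol\Omega_t$ for its diagonal mask. With $\mathbf W_t=\mathbf K^{(n)}(\mathbf D_{t,n})\operatorname{diag}(\mathbf u_t)$ and $\mathbf S_0=\delta\mathbf I$, $\delta>0$, the update is

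$$
\mathbf S_t=\lambda\mathbf S_{t-1}+\mathbf W_t^\top\boldsymbol\Omega_t\mathbf W_t,
\qquad
\mathbf S_t(\mathbf d_t-\mathbf d_{t-1})=\mathbf W_t^\top\boldsymbol\Omega_t(\hat{\mathbf x}_t-\mathbf W_t\mathbf d_{t-1}). \tag{4}
$$

The recursion never recomputes the old regressors $\mathbf W_k$. For $N\ge2$ it is therefore not block minimization of $\tilde f_t$, and we analyze (4) directly. We do not consider the optional re-update of the mask, which [1] presents as a heuristic modification.

## IV. PERFORMANCE ANALYSIS

### A. Assumptions

The numbered assumptions of [1] are, in brief, the following.

**(A1)** The low-rank parts are deterministic and bounded. The noise entries are i.i.d., centered and bounded, with small variance. Moreover, $\|\mathbf x_t\|\le M_x$.

**(A2)** The true dictionary and the rank are fixed, and the factors are bounded.

**(A3)** The masks are uniformly random and independent of the slices. They reveal sufficiently many entries, including at least $r$ in each row of each unfolding. Outliers occur independently at random positions.

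**(A4)** The Hessian of $\tilde f_t$ with respect to each factor is at least $m\mathbf I$, where $m>0$.

The text of [1] also takes the slices to be stationary (Section IV-A there). It takes the factors to have full column rank, and excludes ill-conditioned or underdetermined subproblems (Sections II and IV-A there). We give these two conditions the following precise forms. Let $\Pi$ be the finite set of masks that can occur.

**(B1)** *Stationarity on average.* There are a nonrandom function $f$ and constants $A,\alpha>0$ such that, for all $\mathbf D$ and $t$,

$$
\mathbb E\Big|\frac1t\sum_{k=1}^t\ell_k(\mathbf D)-f(\mathbf D)\Big|\le At^{-\alpha}.
$$

**(B2)** *Nondegeneracy.* There is a possibly random $\sigma>0$ such that $\sigma_{\min}(\mathbf P\mathbf H(\mathbf D_t))\ge\sigma$ for all $t\ge0$ and $\mathbf P\in\Pi$, and $\sigma_{\min}(\boldsymbol\Omega_t\mathbf K^{(n)}(\mathbf D_{t,n}))\ge\sigma$ in every update (4).

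In the model (A1)–(A3), the observations at different times are independent. If they are stationary, they are therefore i.i.d. Since $0\le\ell_k\le\rho M_x^2/2$, the variance of a sample mean then gives (B1) with $f=\mathbb E\ell_1$ and $\alpha=1/2$. The same computation covers low-rank parts that are periodic, or bounded and i.i.d.

For fully observed slices, (B2) holds whenever the estimated factors have full column rank uniformly in time. Indeed, a Khatri-Rao product consists of columns of the corresponding Kronecker product.

Finally, [1] presupposes that $f_t$ and its limit are differentiable, since its Theorem 1 and Lemma 2 involve their gradients. We need this only for $f$, at the cluster points of the estimates.

### B. Main Results

**Theorem 1.** *Assume (A1)–(A4), (B1) and (B2). Let $L_t=t$ and $\lambda\in(0,1]$, and let $\mathbf D_t$ be generated by RACP. Then, almost surely as $t\to\infty$,*

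- $f_t(\mathbf D_t)-\tilde f_t(\mathbf D_t)\to0$;
- $\nabla f_t(\mathbf D_t)\to0$, *granted, as in [1], that $f$ is differentiable at the cluster points of $\{\mathbf D_t\}$.*

*For $\lambda=1$, these cluster points are then stationary points of $f$.*

The proof uses Proposition 1 and Lemmas 1 and 2 below. Only Lemma 1 involves probability. For $\nu>0$, define the nonrandom compact set

$$
\mathcal K_\nu=\big\{\mathbf D:\ \|\mathbf D\|\le\nu,\ \ \sigma_{\min}(\mathbf P\mathbf H(\mathbf D))\ge1/\nu\ \text{ for all }\mathbf P\in\Pi\big\}.
$$

**Proposition 1 (Basic bounds).**

(a) *Regularity: For each $\nu$ there is a nonrandom $C_\nu$ such that $\|\nabla\ell_k(\mathbf D)\|\le C_\nu$ and*

$$
\ell_k(\mathbf Z)\le\ell_k(\mathbf D)+\langle\nabla\ell_k(\mathbf D),\mathbf Z-\mathbf D\rangle+C_\nu\|\mathbf Z-\mathbf D\|^2
\qquad(\mathbf D,\mathbf Z\in\mathcal K_\nu). \tag{5}
$$

*In particular, the $\ell_k$ are uniformly Lipschitz on $\mathcal K_\nu$.*

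(b) *Boundedness: For some random integer $\nu$, all $\mathbf D_t$ lie in $\mathcal K_{\nu/2}$. The first two derivatives of the $g_k$ are uniformly bounded on the ball of radius $\nu$.*

(c) *Gradient form: Let $\lambda=1$ and $\boldsymbol\Delta_k=\mathbf D_k-\mathbf D_{k-1}$. Then $\|\boldsymbol\Delta_k\|\le C/k$, and there are symmetric matrices $\mathbf M_k$ with*

$$
\mathbf M_k\succeq ck\,\mathbf I,\qquad
\|\mathbf M_k-\mathbf M_{k-1}\|\le C,\qquad
\mathbf M_k\boldsymbol\Delta_k=-\nabla g_k(\mathbf D_{k-1})+O(1/k). \tag{6}
$$

*Proof.* (a) Compare a minimizing pair in (1) with $(\mathbf 0,\mathbf 0)$. This gives $\|\mathbf o\|_1\le\rho M_x^2/2$ and a residual of norm at most $M_x$, so

$$
\|\mathbf P_k\mathbf H(\mathbf D)\mathbf u\|\le2M_x+\rho M_x^2/2. \tag{7}
$$

Thus $\mathbf u$ is bounded for $\mathbf D\in\mathcal K_\nu$, and $\tilde\ell_k(\cdot,\mathbf o,\mathbf u)$ is a polynomial of degree at most $2N$ with bounded coefficients. It majorizes $\ell_k$ and equals it at $\mathbf D$. Taylor's formula gives (5).

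(b) By (7) and (B2), the pairs $(\mathbf o_k,\mathbf u_k)$ are bounded, and so are the coefficients of the $g_k$. It remains to bound $\mathbf D_t$. Put $\tau_t=\sum_{k\le t}\lambda^{t-k}\in[1,t]$.

On any bounded set of dictionaries, the $j$th diagonal entry of the Hessian of $\tilde f_t$ with respect to a row is at most $Ct^{-1}\sum_{k\le t}\lambda^{t-k}u_{k,j}^2$. Hence (A4) gives $\sum_{k\le t}\lambda^{t-k}u_{k,j}^2\ge c\tau_t$ for each $j$. By (B2),

$$
\mathbf S_t\succeq\sigma^2\sum_{k\le t}\lambda^{t-k}\operatorname{diag}(\mathbf u_k)^2\succeq c\tau_t\mathbf I. \tag{8}
$$

Unrolling (4) gives

$$
\mathbf S_t\mathbf d_t=\lambda^t\delta\,\mathbf d_0+\sum_{k\le t}\lambda^{t-k}\mathbf W_k^\top\boldsymbol\Omega_k\hat{\mathbf x}_k.
$$

These are the normal equations of a least-squares problem with Gram matrix $\mathbf S_t$. A least-squares fit has norm at most that of its data, so

$$
\mathbf d_t^\top\mathbf S_t\mathbf d_t\le\lambda^t\delta\|\mathbf d_0\|^2+\sum_{k\le t}\lambda^{t-k}\|\boldsymbol\Omega_k\hat{\mathbf x}_k\|^2\le C\tau_t.
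$$

Together with (8), this bounds every row of every factor.

(c) Let $\mathbf M_k$ be block diagonal, with the block $\rho\mathbf S_k$ for each row. The first two properties in (6) follow from (8) and (b). By (4), each block of $\mathbf M_k\boldsymbol\Delta_k$ belonging to factor $n$ equals the corresponding block of $-\nabla g_k(\mathbf D_{k,n})$. This is bounded, so $\|\boldsymbol\Delta_k\|\le C/k$. The last property follows from $\|\mathbf D_{k,n}-\mathbf D_{k-1}\|\le\|\boldsymbol\Delta_k\|$. □

**Lemma 1 (Averaging).** *Let $\lambda=1$. There is $\beta\in(0,1)$ such that, almost surely, for all integers $\nu\ge1$, $q\ge0$ and all $C>0$,*

$$
\sum_{k\le t}k^q(\ell_k-f)(\mathbf Z_k)=O(t^{q+1-\beta})
$$

*uniformly over sequences in $\mathcal K_\nu$ with $\|\mathbf Z_{k+1}-\mathbf Z_k\|\le C/k$. In particular, $f_t\to f$ uniformly on $\mathcal K_\nu$.*

*Proof.* It suffices to treat one $\nu$. Put $\eta_t=\sup_{\mathcal K_\nu}|f_t-f|$. Both $f_t$ and $f=\lim\mathbb Ef_t$ are Lipschitz on $\mathcal K_\nu$ with a nonrandom constant. Summing (B1) over an $h$-net with $O(h^{-p})$ points gives $\mathbb E\eta_t=O(h+h^{-p}t^{-\alpha})$.

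Fix an integer $a\ge2$ with $a\alpha\ge4p+4$, and take $t_j=j^a$ and $h=j^{-4}$. Then $\mathbb E\sum_jj^2\eta_{t_j}<\infty$, so $\eta_{t_j}=O(j^{-2})$ almost surely. Hence, uniformly on $\mathcal K_\nu$,

$$
\sum_{t_j<k\le t_{j+1}}(\ell_k-f)=t_{j+1}(f_{t_{j+1}}-f)-t_j(f_{t_j}-f)=O(t_j/j^2).
$$

This block has $O(t_j/j)$ terms. On it, $k^q=t_j^q(1+O(1/j))$ and $\mathbf Z_k=\mathbf Z_{t_j}+O(1/j)$. It therefore contributes $O(t_j^{q+1}/j^2)$ to the sum in the lemma. If $t_J\le t<t_{J+1}$, the complete blocks contribute $O(t^{q+1}/J)$ in total, and so do the $O(t/J)$ remaining terms. Take $\beta=1/a$. The last assertion is the case $q=0$ with constant sequences. □

From now on, fix a sample path on which these conclusions hold. Let $\mathcal K=\mathcal K_\nu$, with $\nu$ as in Proposition 1(b).

**Lemma 2 (Vanishing lag).** *If $\lambda=1$, then*

$$
\varepsilon_t:=\frac1t\sum_{k\le t}\|\mathbf D_t-\mathbf D_{k-1}\|\to0.
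$$

*Proof.* Fix $t$, and put $\mathbf E_k=\mathbf D_t-\mathbf D_k$ and $R_k=\frac12\langle\mathbf M_k\mathbf E_k,\mathbf E_k\rangle$. Expand $\mathbf E_k=\mathbf E_{k-1}-\boldsymbol\Delta_k$. Then use (6), and use (5) at $\mathbf D_{k-1}$ with the minimizing pair $(\mathbf o_k,\mathbf u_k)$:

$$
\begin{aligned}
R_{k-1}-R_k&\le\langle\mathbf M_k\boldsymbol\Delta_k,\mathbf E_{k-1}\rangle+\tfrac12\langle(\mathbf M_{k-1}-\mathbf M_k)\mathbf E_{k-1},\mathbf E_{k-1}\rangle\\
&\le\ell_k(\mathbf D_{k-1})-\ell_k(\mathbf D_t)+C_1\|\mathbf E_{k-1}\|^2+C_1/k.
\end{aligned}
$$

Multiply by $k^q$, for an integer $q\ge1$, and sum over $k\le t$. Since $R_t=0$ and $\mathbf M_{k-1}\succeq c(k-1)\mathbf I$, the left side becomes

$$
\sum_{k\le t}\big(k^q-(k-1)^q\big)R_{k-1}\ge\frac{cq}2\sum_{k\le t}k^q\|\mathbf E_{k-1}\|^2-O(t^q).
$$

Neither $c$ nor $C_1$ depends on $q$. Choosing $q$ with $cq/2\ge C_1+1$ gives the key inequality

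$$
\sum_{k\le t}k^q\|\mathbf D_t-\mathbf D_{k-1}\|^2\le\sum_{k\le t}k^q\big(\ell_k(\mathbf D_{k-1})-\ell_k(\mathbf D_t)\big)+O(t^q). \tag{9}
$$

Let $\Lambda_t$ and $V_t$ be the averages over $k\le t$, with weights proportional to $k^q$, of $\|\mathbf D_t-\mathbf D_{k-1}\|^2$ and $f(\mathbf D_{k-1})$, respectively. Apply Lemma 1 to the sequence $\mathbf Z_k=\mathbf D_{k-1}$ and to the constant sequence $\mathbf Z_k=\mathbf D_t$. Then (9) yields

$$
\Lambda_t\le V_t-f(\mathbf D_t)+O(t^{-\beta}).
$$

As a running average, $V_t$ satisfies $V_t-V_{t+1}=\gamma_t(V_t-f(\mathbf D_t))$, where $\gamma_t=(t+1)^q/\sum_{k\le t+1}k^q$ is of exact order $1/t$. Therefore

$$
\gamma_t\Lambda_t\le V_t-V_{t+1}+O(t^{-1-\beta}).
$$

Since $V_t\ge0$, summing gives $\sum_t\Lambda_t/t<\infty$.

Both $\gamma_t$ and $\|\boldsymbol\Delta_{t+1}\|$ are $O(1/t)$, so $|\Lambda_{t+1}-\Lambda_t|\le C/t$. Thus $|\Lambda_{t+1}^2-\Lambda_t^2|\le C(\Lambda_t+\Lambda_{t+1})/t$ is summable, and $\Lambda_t$ converges. Its limit is zero because $\sum_t\Lambda_t/t<\infty$.

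Finally, for $0<\theta<1$, apply the Cauchy–Schwarz inequality and split the sum at $k=\theta t$. This gives $\varepsilon_t^2\le C\theta+\theta^{-q}\Lambda_t$. Let $t\to\infty$ and then $\theta\to0$. □

*Proof of Theorem 1.* If $\lambda<1$, the weights in (2) sum to $O(1/t)$, and both limits follow from Proposition 1(a) and (b). Now let $\lambda=1$.

By (3) and Proposition 1, the functions $g_k-\ell_k$ are nonnegative, uniformly Lipschitz on $\mathcal K$, and zero at $\mathbf D_{k-1}$. This proves the first assertion:

$$
0\le\tilde f_t(\mathbf D_t)-f_t(\mathbf D_t)\le C\varepsilon_t\to0. \tag{10}
$$

Next, summation by parts gives

$$
\sum_{k\le t}\mathbf M_k\boldsymbol\Delta_k=\mathbf M_0(\mathbf D_t-\mathbf D_0)+\sum_{k\le t}(\mathbf M_k-\mathbf M_{k-1})(\mathbf D_t-\mathbf D_{k-1})=O(1+t\varepsilon_t).
$$

Hence, by (6),

$$
\nabla\tilde f_t(\mathbf D_t)=\frac1t\sum_{k\le t}\nabla g_k(\mathbf D_{k-1})+O(\varepsilon_t)=O\Big(\varepsilon_t+\frac{\log t}t\Big)\to0. \tag{11}
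$$

Let $(\mathbf D_*,\mathbf G_*)$ be a cluster point of the bounded sequence $(\mathbf D_t,\nabla f_t(\mathbf D_t))$. For $\mathbf Z\in\mathcal K$, we have

$$
\begin{aligned}
f_t(\mathbf Z)&\le\tilde f_t(\mathbf Z)\le f_t(\mathbf D_t)+o(1)+C\|\mathbf Z-\mathbf D_t\|^2&&\text{by (10) and (11)},\\
f_t(\mathbf Z)&\le f_t(\mathbf D_t)+\langle\nabla f_t(\mathbf D_t),\mathbf Z-\mathbf D_t\rangle+C\|\mathbf Z-\mathbf D_t\|^2&&\text{by (5)}.
\end{aligned}
$$

Since $f_t\to f$ uniformly on $\mathcal K$, the inequality

$$
f(\mathbf Z)\le f(\mathbf D_*)+\langle\mathbf G,\mathbf Z-\mathbf D_*\rangle+C\|\mathbf Z-\mathbf D_*\|^2 \tag{12}
$$

holds both for $\mathbf G=\mathbf 0$ and for $\mathbf G=\mathbf G_*$. The point $\mathbf D_*\in\mathcal K_{\nu/2}$ is interior to $\mathcal K$. As $f$ is differentiable there, (12) forces $\mathbf G=\nabla f(\mathbf D_*)$. Thus $\mathbf G_*=\nabla f(\mathbf D_*)=\mathbf 0$. □

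### C. Discussion

The proof sketched in [1] uses two monotonicity properties of the surrogate, the quasi-martingale convergence theorem, a limiting surrogate, and a separate argument by contradiction for its stationarity. (We did not have access to the supplement of [1].) None of these is needed here. Compared with [2] and [5], we dispense with the quasi-martingale theorem, the empirical process bound and minimization of the surrogate. Their work is done by the block average in Lemma 1 and by inequality (9).

Condition (B2) has two limited roles. Its first half turns (7) into a bound on the coefficients, and hence makes the losses Lipschitz. The proof in [1] relies on both properties, and $\ell_k$ can be discontinuous where $\mathbf P_k\mathbf H(\mathbf D)$ loses rank. Its second half serves only to obtain (8). It can be dropped if (A4) is read as a bound on $\mathbf S_t/t$, following the identification of $\mathbf S_t$ with the Gram matrix of the surrogate in the Appendix of [1]. We have not derived (B2) from (A1)–(A4), and we do not know whether the theorem holds without it.

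Differentiability enters only in the last step. Without it, (10) and (11) still hold, and (12) shows that zero is a supergradient of $f$ at every cluster point.

For $\lambda<1$, the conclusions merely reflect the factor $1/t$ in (2). In that case (A4) can hold with bounded coefficients only after $m$ is replaced by $m\tau_t/t$. Our proof uses only this weaker form.

## V. A COUNTEREXAMPLE WITHOUT STATIONARITY

We show that (B1) cannot simply be deleted, even with smooth losses and no missing data.

### A. Setup

Take $N=r=1$, $I_1=2$, $\lambda=1$, $\rho=1/6$, $\mathbf P_t=\mathbf I$ and no noise. Let

$$
\mathbf x_t=4s_t(1,0)^\top+\mathbf b_t,\qquad s_1=1,\qquad s_t=(-1)^j\ \text{ for } j!<t\le(j+1)!,
$$

where the outliers $\mathbf b_t$ have i.i.d. Bernoulli entries with parameter $\omega\in(0,1)$. Let $\mathbf D_0$ be any unit vector in the cone $\mathcal C=\{\mathbf z:|z_2|\le z_1/3\}$. Assumptions (A1)–(A3) hold.

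At a minimizer in (1), the residual has norm at most $\|\mathbf x_t\|<6$, whereas a nonzero entry of $\mathbf o$ requires a residual entry of size $1/\rho=6$. Hence $\mathbf o=\mathbf 0$. Writing $\mathbf z_t=\mathbf D_t/\|\mathbf D_t\|^2$, the algorithm becomes

$$
u_t=\langle\mathbf x_t,\mathbf z_{t-1}\rangle,\qquad S_t=S_{t-1}+u_t^2,\qquad S_t\mathbf D_t=S_{t-1}\mathbf D_{t-1}+u_t\mathbf x_t.
$$

The cosine of the angle between two nonzero vectors of $\mathcal C$ is at least $4/5$, and $s_t\mathbf x_t\in\mathcal C$. By induction, $\mathbf D_t\in\mathcal C$.

The increment $\mathbf D_t-\mathbf D_{t-1}$ is orthogonal to $\mathbf D_{t-1}$. Its squared norm is at most $36u_t^2/S_t^2\le36(1/S_{t-1}-1/S_t)$. Therefore $1\le\|\mathbf D_t\|^2\le1+36/\delta$. Since $\|\mathbf x_t\|\ge3$, the numbers $|u_t|$ are bounded away from zero. Thus (A4) and (B2) hold.

### B. Failure of Convergence

**Proposition 2.** *In this example, almost surely at least one of the two limits in Theorem 1 fails.*

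*Proof.* Put $\boldsymbol\Sigma_t=t^{-1}\sum_{k\le t}\mathbf x_k\mathbf x_k^\top$. By the Pythagorean theorem,

$$
f_t(\mathbf D)=\frac\rho2\Big(\operatorname{tr}\boldsymbol\Sigma_t-\frac{\mathbf D^\top\boldsymbol\Sigma_t\mathbf D}{\|\mathbf D\|^2}\Big),
\qquad
(\tilde f_t-f_t)(\mathbf D_t)=\frac{\rho\|\mathbf D_t\|^2}{2t}\sum_{k\le t}\big(u_k-\langle\mathbf x_k,\mathbf z_t\rangle\big)^2.
$$

Let $T=j!$, with $j\to\infty$ through odd values. By the strong law of large numbers, almost surely $\boldsymbol\Sigma_T\to\boldsymbol\Sigma_+$ and $\boldsymbol\Sigma_{2T}\to(\boldsymbol\Sigma_++\boldsymbol\Sigma_-)/2$, where

$$
\boldsymbol\Sigma_\pm=\boldsymbol\mu_\pm\boldsymbol\mu_\pm^\top+\omega(1-\omega)\mathbf I,\qquad\boldsymbol\mu_\pm=(\omega\pm4,\ \omega)^\top.
$$

Suppose that both limits hold. The first, at times $T$ and $2T$, gives $T^{-1}\sum_{k\le T}\langle\mathbf x_k,\mathbf z_T-\mathbf z_{2T}\rangle^2\to0$. As $\boldsymbol\Sigma_+$ is positive definite, $\mathbf z_T-\mathbf z_{2T}\to\mathbf 0$. Along a subsequence, $\mathbf D_T$ and $\mathbf D_{2T}$ therefore have a common nonzero limit.

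The second limit makes this vector an eigenvector of $\boldsymbol\Sigma_+$ and of $\boldsymbol\Sigma_++\boldsymbol\Sigma_-$, hence also of $\boldsymbol\Sigma_-$. This is impossible, because $\boldsymbol\mu_+$ and $\boldsymbol\mu_-$ are neither parallel nor orthogonal. □

## VI. CONCLUSIONS

We have given an elementary proof of the convergence theorem for RACP, with its informal hypotheses made explicit. A weighted telescoping sum shows that the mean lag of the estimates vanishes, and both assertions follow from this. Some form of stationarity is necessary. Whether the nondegeneracy and differentiability conditions can be removed is left open.

## APPENDIX: THE OPTIONAL THIRD STAGE

Stage 3 of RACP normalizes the columns of the output $\mathbf D_t'$ of Stage 2 and re-estimates $\mathbf u_t$. We read the normalization as scaling to unit length, and take (A4) to refer to the coefficients of Stage 1. Theorem 1 then remains true.

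The normalized dictionaries $\mathbf D_t$ are bounded, and (7) and (8) are unchanged. By (B2), the re-estimated coefficients are bounded too. This settles the case $\lambda<1$.

For $\lambda=1$, induction on $n$ in (4) bounds $\mathbf W_t$ and gives $\mathbf D_t'-\mathbf D_{t-1}=O(1/t)$. With $\mathbf G_t=\nabla g_t(\mathbf D_{t-1})$, we obtain as before

$$
\mathbf D_t'-\mathbf D_{t-1}=-\mathbf M_t^{-1}\mathbf G_t+O(t^{-2}).
$$

For $t\ge2$, let $\mathbf Q_t$ be the orthogonal projector that removes from each column its component along the matching column of $\mathbf D_{t-1}$. This is the derivative of the normalization at $\mathbf D_{t-1}$. Scaling a column has the same effect in (1) as scaling an entry of $\mathbf u$, so the optimality of $\mathbf u_t$ gives $\mathbf Q_t\mathbf G_t=\mathbf G_t$. Hence

$$
\mathbf D_t-\mathbf D_{t-1}=-\mathbf B_t\mathbf G_t+O(t^{-2}),\qquad
\mathbf B_t=\mathbf Q_t\mathbf M_t^{-1}\mathbf Q_t+t^{-1}(\mathbf I-\mathbf Q_t).
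$$

We have $(c/t)\mathbf I\preceq\mathbf B_t\preceq(C/t)\mathbf I$. Also $\mathbf B_t-\mathbf B_{t-1}=O(t^{-2})$, because $\mathbf Q_t-\mathbf Q_{t-1}=O(1/t)$ and $\mathbf M_t^{-1}-\mathbf M_{t-1}^{-1}=O(t^{-2})$. Thus (6) holds with $\mathbf B_t^{-1}$ in place of $\mathbf M_t$, taking $\mathbf B_0=\mathbf B_1=\mathbf I$, and the rest of the proof applies.

Finally, re-estimation replaces $\mathbf u_t=(\mathbf P_t\mathbf H(\mathbf D_{t-1}))^{\#}\mathbf P_t(\mathbf x_t-\mathbf o_t)$, where $\#$ denotes the pseudo-inverse, by the same expression at $\mathbf D_t$. By (B2), the change is $O(1/t)$. It is not fed back into (4), and it alters $\tilde f_t(\mathbf D_t)$ by only $O(t^{-1}\log t)$.
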